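# Nonlinear kernel density estimation for binned data in several dimensions: the critical order of bin size

Claude

*Autonomous unpublished manuscript*

The Blower–Kelsall density estimate for binned data is a fixed point of an operator which rescales a density to the observed counts and then smooths it with a Gaussian kernel of bandwidth $h$. It is shown that the critical order of bin diameter in $\mathbb R^d$, $d\ge2$, is $h/\sqrt d$. If every bin lies in a ball of diameter $h/(3\sqrt d)$, then for all counts the estimate is unique and the iteration converges geometrically. For suitable counts on convex bins that are larger by a constant factor, both conclusions fail. Indeed, the iteration can imitate any smooth flow on a closed manifold, with a factor depending only on the flow and the accuracy. The same happens for suitable counts on a regular grid of any sufficiently small bin-width $\delta$, once $d$ exceeds a multiple of $(h/\delta)^2$. In the plane there are counts on rectangles for which the iteration from the histogram does not converge, and others with two estimates at $L^1$ distance arbitrarily close to 2. Uniqueness and convergence also fail for some interval-censored data on the line.

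*Keywords:* binned data; EMS algorithm; interval censoring; invariant manifold; kernel estimation; linear code

## 1. Introduction

This paper determines the order of bin size that guarantees the convergence of an iterative kernel density estimator. Let $A_1,\dots,A_m$ be bounded sets of positive measure in $\mathbb R^d$, called *bins*. Suppose that $n_j\ge1$ observations are known only to lie in $A_j$, and put $N=\sum n_j$ and $p_j=n_j/N$. The bins are disjoint for a histogram or a map of administrative regions, but may overlap for censored data. Throughout, $K$ is the Gaussian kernel

$$K(x)=(2\pi h^2)^{-d/2}\exp\{-|x|^2/(2h^2)\}.$$

Blower and Kelsall (2002) introduced the operator

$$Tg(x)=\sum_{j=1}^m p_j\,\frac{\int_{A_j}K(x-y)g(y)\,dy}{\int_{A_j}g(y)\,dy} \tag{1.1}$$

and defined their estimate $\hat f=T\hat f$ as the limit of the scheme

$$\hat f_{k+1}=T\hat f_k,\qquad k\ge0. \tag{1.2}$$

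By the *standard start* we mean that $\hat f_0$ is constant on every bin. For disjoint bins this includes the histogram.

Blower and Kelsall proved that fixed points exist, and obtained geometric convergence for consecutive intervals under conditions linking the counts, the bins and $h$. They also proposed the method for arbitrary abutting bins in $\mathbb R^d$, with geographical counts in mind, but their convergence theorem does not cover that case.

The scheme is related to the areal interpolation of Tobler (1979), and a stochastic version has been applied to population data by Groß *et al.* (2017). It is also a case of the smoothed EM, or EMS, algorithm of Silverman *et al.* (1990). Existence of EMS fixed points was proved by Latham and Anderssen (1992) and, in continuous space, by Crucinio *et al.* (2023). Clason *et al.* (2018) report that numerical experience points to a unique limit. Eggermont and LaRiccia (1995) obtain a variational theory by changing to a nonlinear smoother.

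The results closest to our first theorem are due to Braun *et al.* (2005), who studied (1.2) for binned and interval-censored data, and Fan *et al.* (2011). They give convergence of discretized schemes on a bounded region when the bandwidth is sufficiently large. The following condition involves neither the size of the region nor the counts.

**Theorem 1.1.** *Suppose that each bin lies in a ball of diameter $\delta\le h/(3\sqrt d)$; the bins may overlap. Then $T$ has exactly one fixed point $\hat f$. From any density with positive mass on every bin, $\log(\hat f_k/\hat f)\to0$ uniformly at a geometric rate. From the standard start,*

$$\sup_{x\in\mathbb R^d}\Big|\log\frac{\hat f_{k+1}(x)}{\hat f(x)}\Big|\le\frac{N\delta\Delta}{h^2}\Big(\frac35\Big)^k,\qquad k\ge0, \tag{1.3}$$

*where $\Delta$ is the diameter of the union of the bins.*

Convergence in relative entropy and in $L^1$ follows. Our main result is that, at a constant multiple of this size, the scheme can have essentially arbitrary dynamics.

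Let $M$ be a compact connected smooth manifold without boundary. Let $X$ be a smooth vector field on $M$, with time-one map $\Phi_X$, and let $\eta>0$. We regard densities as Lipschitz functions on a box containing the bins. We say that $T$ *imitates $X$ within $\eta$* if there are a $C^1$ embedding $\iota$ of $M$ into the positive densities, a diffeomorphism $\tau$ of $M$ and an integer $n$ such that

$$T\circ\iota=\iota\circ\tau,\qquad \operatorname{dist}_{C^0}(\tau,\mathrm{id})<\eta,\qquad \operatorname{dist}_{C^1}(\tau^n,\Phi_X)<\eta. \tag{1.4}$$

The imitation is *stable* if $\iota(M)$ is attracting in the sense of Section 3, and the iterates from the standard start approach $\iota(M)$.

**Theorem 1.2.** *For each $M$, $X$ and $\eta$ there are constants $C,\delta_0>0$ such that the following hold for every $h>0$.*

(i) *For every $d\ge2$, some box in $\mathbb R^d$ has a partition into convex polytopes of diameter at most $Ch/\sqrt d$, with counts for which $T$ imitates $X$ within $\eta$.*

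(ii) *Whenever $0<\delta\le\delta_0h$ and $d\ge Ch^2/\delta^2$, some box in $\mathbb R^d$, divided into a regular grid of cubes of side $\delta$, has counts for which $T$ imitates $X$ within $\eta$.*

In low dimensions we obtain stronger conclusions.

**Theorem 1.3.** *For each $M$, $X$, $\eta$ and $h$, there exist:*

(i) *a partition of a square into axis-parallel rectangles, with counts for which $T$ stably imitates $X$ within $\eta$;*

(ii) *finitely many overlapping intervals on the line, with counts for which the same holds;*

(iii) *a partition of a square into axis-parallel rectangles, with counts for which $T$ has two fixed points at $L^1$ distance greater than $2-\eta$.*

**Corollary 1.4.** *In each setting of Theorems 1.2 and 1.3(i)–(ii), with $C$ and $\delta_0$ depending on the behaviour sought, $T$ can have more than any given number of fixed points. It can have non-convergent orbits, and it can have an invariant manifold on which every orbit has a positive Lyapunov exponent. In the settings of Theorem 1.3(i)–(ii), the fixed points can be linearly stable, and the non-convergent orbit can be that of the standard start.*

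*Proof.* Take $\eta$ small. If $X$ has many hyperbolic sinks on the circle, then $\tau^n$ has exactly one fixed point near each. Since $\tau$ commutes with $\tau^n$ and is close to the identity, it fixes these points. If $X$ is unit rotation, then $T$ has no fixed point on $\iota(M)$, so no orbit approaching $\iota(M)$ converges. Finally, let $X$ generate the geodesic flow of a compact hyperbolic surface. Then $\Phi_X$ has a uniformly expanded invariant cone field, which persists for $\tau^n$. □

Thus the order $h/\sqrt d$ in Theorem 1.1 cannot be improved.

The examples have a common mechanism. Suppose that a density contains a nearly stationary bump $z\varphi$. The bump contributes $z\int_A\varphi$ to the mass of a bin $A$, but its growth rate responds to the rescaling of $A$ in proportion to $\int_A\varphi^2$. These two quantities can be varied separately, so bumps which share bins can compete asymmetrically.

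Complicated dynamics in competition models go back to Smale (1976). The strategy of realizing vector fields on invariant manifolds is that of Poláčik (1995), and Kozlov and Vakulenko (2013) carried it out for resource competition. Our task is to produce such systems from a Gaussian convolution, using only the bins and the counts.

The examples use extremely unequal counts, and we do not estimate $C$. In Theorem 1.2 we do not claim that the manifold attracts all nearby densities. For regular grids, our results leave a gap between the sides $h/(3d)$ and $Ch/\sqrt d$. None of the counterexamples involves disjoint intervals on the line.

Section 2 proves Theorem 1.1. Section 3 collects perturbation results, and Section 4 constructs the competition equations. Theorem 1.3 is proved in Sections 5 and 6, and Theorem 1.2 in Section 7.

## 2. Convergence for small bins

By dilation we take $h=1$. Let $A_j$ lie in the ball of diameter $\delta$ centred at $y_j$, and put

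$$a=\frac1{3d},\qquad r_{ij}=|y_i-y_j|,\qquad F_j=\sum_i p_i\,e^{-(1+a)r_{ij}^2/2}.$$

Consider families $u=(u_j)$, where $u_j\in L^\infty(A_j)$ is taken modulo constants. They form a Banach space under the norm

$$\|u\|^2=\sum_j p_jF_j(\operatorname{osc}u_j)^2 .$$

This combines one Hilbert projective metric (Birkhoff 1957) for each bin. Let $\mu_j$ be the probability measure on $A_j$ with density proportional to $e^{u_j}$. Put $T[u]=\sum p_jK*\mu_j$, and let $U(u)_j$ be the restriction of $\log T[u]$ to $A_j$. Fixed points of $U$ correspond to fixed points of $T$.

**Proposition 2.1.** *If $\delta\le1/(3\sqrt d)$, then $\|U(u+v)-U(u)\|\le\frac35\|v\|$ for all $u$ and $v$.*

*Proof.* Put $\omega_i=\operatorname{osc}v_i$, and form the measures $\mu_i$ from $u+tv$. Then

$$\frac{d}{dt}\log T[u+tv](x)=\sum_iP_i(x)\{\mu_{i,x}(v_i)-\mu_i(v_i)\}, \tag{2.1}$$

where $P_i=p_iK*\mu_i/T[u+tv]$, and $\mu_{i,x}$ is the probability measure proportional to $K(x-\cdot)\mu_i$.

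Let $x\in A_j$. The oscillation of $\log K(x-\cdot)$ on $A_i$ is at most $\delta(r_{ij}+\delta/2)$. A covariance is at most one quarter of the product of the two oscillations. Differentiating along the exponential family from $\mu_i$ to $\mu_{i,x}$ therefore gives

$$|\mu_{i,x}(v_i)-\mu_i(v_i)|\le\tfrac14\delta(r_{ij}+\delta/2)\,\omega_i .$$

For $y\in A_i$, the vector $x-y$ is within $\delta$ of $y_j-y_i$, so

$$(1-a)r_{ij}^2-(a^{-1}-1)\delta^2\le|x-y|^2\le(1+a)r_{ij}^2+(a^{-1}+1)\delta^2 .$$

Hence $P_i(x)\le e^{\delta^2/a}p_ie^{-(1-a)r_{ij}^2/2}/F_j$.

Let $\omega'_j$ be the oscillation of $U(u+v)_j-U(u)_j$, and let $G_c$ be the matrix $(e^{-cr_{ij}^2/2})$. We integrate (2.1) and use $re^{-ar^2/2}\le(ae)^{-1/2}$ to obtain

$$F_j\omega_j'\le c_1\sum_i(G_{1-2a})_{ji}\,p_i\omega_i, \tag{2.2}$$

where

$$c_1=\frac\delta2\,e^{\delta^2/a}\Big\{(ae)^{-1/2}+\frac\delta2\Big\}\le\frac{e^{1/3}}2\Big\{(3e)^{-1/2}+\frac1{18}\Big\}<\frac3{10}.$$

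The Fourier transform of $e^{-c|x|^2/2}$ is a fixed multiple of $c^{-d/2}e^{-|\xi|^2/(2c)}$. Thus, as quadratic forms,

$$0\le G_{1-2a}\le\Big(\frac{1+a}{1-2a}\Big)^{d/2}G_{1+a}\le2G_{1+a}.$$

The scalar factor equals $2$ for $d=1$ and $7/4$ for $d=2$, and is at most $e^{9/14}$ for $d\ge3$. Also, since $2\omega_i\omega_j\le\omega_i^2+\omega_j^2$, we have $\langle p\omega,G_{1+a}p\omega\rangle\le\sum p_jF_j\omega_j^2$, and likewise for $\omega'$.

Multiply (2.2) by $p_j\omega_j'$, sum over $j$, and apply the Cauchy–Schwarz inequality for $G_{1-2a}$. This gives the result with constant $2c_1<3/5$. □

*Proof of Theorem 1.1.* After one step, the logarithm of the density is bounded on each bin, so the contraction principle applies. By (2.1), for all $x\in\mathbb R^d$,

$$|\log T[u+v](x)-\log T[u](x)|\le\max_j\omega_j .$$

Since $F_j\le1$ and $p_jF_j\ge p_j^2\ge N^{-2}$, we have $\|v\|\le\max_j\omega_j\le N\|v\|$. Finally, $|\nabla\log\hat f|\le\Delta$ on the convex hull of the bins, so $\log\hat f$ has oscillation at most $\delta\Delta$ on each bin. This proves (1.3). □

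## 3. Attracting manifolds

Let $S$ be a $C^1$ map from an open subset of a Banach space $E$ into $E$. A compact connected $C^1$ submanifold $\mathcal M$ without boundary is *attracting* if $S$ restricts to a diffeomorphism of $\mathcal M$, and there is a continuous $DS$-invariant splitting $E=T_x\mathcal M\oplus E^s_x$ such that, for some $k$,

$$\|DS^k|E_x^s\|<\min\{1,\|(DS^k|T_x\mathcal M)^{-1}\|^{-1}\},\qquad x\in\mathcal M.$$

Its *basin* is the set of points whose orbits approach it.

We use the standard persistence theorem, which is proved by the graph transform. See Hirsch *et al.* (1977) and, for non-invertible maps in Banach spaces, Ruelle (1989) and Bates *et al.* (1998; 2008).

**Theorem 3.1.** *Let $\mathcal M$ be attracting for $S$, with $x_0$ in its basin. Suppose that $S_n\to S$ in $C^1$, uniformly on a neighbourhood of $\mathcal M$ and of the orbit of $x_0$. Then, for large $n$, the map $S_n$ has an attracting manifold $\mathcal M_n$, which is the image of an embedding of $\mathcal M$ that converges in $C^1$ to the inclusion. A fixed neighbourhood of $\mathcal M\cup\{x_0\}$ is attracted uniformly to $\mathcal M_n$. Moreover, $S_n^k(\mathcal M)\to\mathcal M_n$ in the Hausdorff metric as $k\to\infty$.*

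The induced diffeomorphisms converge in $C^1$, so (1.4) is an open condition. By the last assertion, a closed invariant cone which contains $\mathcal M$ also contains $\mathcal M_n$. This will ensure positivity.

We also use the slow manifold theorem of Fenichel (1979), which with Theorem 3.1 gives the following. Consider a smooth equation $\dot z=\Lambda Z_0(z)+Z_1(z)$ in finite dimensions. Suppose that $Z_0$ vanishes on a manifold $\Sigma$, and that the eigenvalues of $DZ_0$ transverse to $\Sigma$ have negative real parts. The *reduced field* is the projection of $Z_1$ onto $T\Sigma$ along the range of $DZ_0$. If its time-one map has an attracting manifold with $x_0\in\Sigma$ in the basin, then so has the time-one map of the full equation for large $\Lambda$. The manifolds and induced diffeomorphisms converge in $C^1$ as $\Lambda\to\infty$.

**Lemma 3.2.** *Let $P$ and $R$ be $C^1$ maps between open subsets of Banach spaces. If $\mathcal M$ is attracting for $P\circ R$, then $R(\mathcal M)$ is attracting for $R\circ P$, with conjugate dynamics and corresponding basins.*

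*Proof.* Since $PR$ is a diffeomorphism of $\mathcal M$, the map $R$ embeds $\mathcal M$. The inverse image of $E^s$ under $DP$ is an invariant complement to the tangent bundle of $R(\mathcal M)$. The rest follows from $(RP)^{k+1}=R(PR)^kP$. □

The next lemma removes the need to estimate derivatives.

**Lemma 3.3.** *Let $\Phi$ be real-analytic on an open subset of $\mathbb R^r$, with attracting manifold $\mathcal M$ and with $z_0$ in the basin. Let $\Omega$ be a complex neighbourhood of $\mathcal M$ and of the orbit of $z_0$, to which $\Phi$ extends. Let $E_n$ be Banach spaces. Suppose that maps $S_n$ in $\mathbb R^r\times E_n$ extend holomorphically to $z\in\Omega$, $\|v\|<\varrho_n$, and satisfy there, uniformly,*

$$S_n(z,v)=(\Phi(z)+o(1),\ o(\varrho_n)). \tag{3.1}$$

*Then the conclusions of Theorem 3.1 hold for $\mathcal M\times\{0\}$ and $(z_0,0)$, in the norm $|z|+\|v\|/\varrho_n$.*

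*If also $S_n=T_n^n$, where $T_n$ is $C^1$ and $T_n^{n+1}$ satisfies (3.1), then $\mathcal M_n$ is attracting for $T_n$, and $T_n|\mathcal M_n$ tends uniformly to the identity.*

*Proof.* Rescale so that $\varrho_n=1$. By Cauchy's inequalities, (3.1) holds in $C^1$ on a smaller neighbourhood. Regard each $E_n$ as a summand of the $\ell^\infty$ sum of these spaces, and extend $S_n$ by first discarding the other summands. Theorem 3.1 now applies with the limit $(z,v)\mapsto(\Phi(z),0)$, and Lemma 3.2 returns us to $\mathbb R^r\times E_n$.

For the second part, write $x\in\mathcal M_n$ as $S_nx'$ with $x'\in\mathcal M_n$. Then $T_nx-x=T_n^{n+1}x'-T_n^nx'=o(1)$. So $T_n\mathcal M_n$ lies in the uniformly attracted neighbourhood. It is mapped onto itself by $S_n$, and hence lies in $\mathcal M_n$. As $T_n^n$ is a diffeomorphism of $\mathcal M_n$, so is $T_n$. The bundle $E^s$ is characterized by growth rates, and is therefore invariant under $DT_n$. □

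It is convenient to allow more general data. Fix a box, and let $\mathbb P$ be a finite non-zero measure on the space of probability measures on that box. Define

$$T_{\mathbb P}\,g=\int\frac{K*(g\lambda)}{\lambda(g)}\,\mathbb P(d\lambda).$$

We recover (1.1) when $\mathbb P$ gives *weight* $p_j$ to the uniform distribution on $A_j$.

**Lemma 3.4.** *If $\mathbb P_n\to\mathbb P$ weakly, then $T_{\mathbb P_n}\to T_{\mathbb P}$ in $C^1$ as maps of the Lipschitz functions, uniformly on each set $\{\|g\|_{\rm Lip}\le c,\ g\ge1/c\}$.*

*Proof.* The expressions $K*(g\lambda)$ and $\lambda(g)$ are linear in $g$. They are Lipschitz in $\lambda$ for the Kantorovich metric, with constants $O(\|g\|_{\rm Lip})$. The integrand and its derivative in $g$ thus form bounded equicontinuous families on a compact space. □

Once we have an attracting manifold, we may therefore replace continuous families of bins by finite ones, thicken points and segments, and make the weights rational. We may also fill the rest of the box with bins of very small weight.

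Since $T$ is homogeneous of degree zero, the total weight can be normalized at the end, and a dilation gives any desired $h$. Finally, $Tg$ depends only on the restriction of $g$ to the bins. By Lemma 3.2, we may work with continuous or square-integrable functions on the bins in place of Lipschitz functions on the box.

## 4. Competition equations

Both constructions lead to equations on $(0,\infty)^r$ of the form

$$\dot z_i=Y_i(z)=z_i\Big(-Q+\sum_e\frac{q_e\beta_{ei}}{\alpha_e\cdot z}\Big),\qquad 1\le i\le r. \tag{4.1}$$

Here the sum is finite, $Q,q_e>0$, and $\alpha_e,\beta_e$ are non-negative vectors with $\alpha_e\ne0$. We call $i$ a *site*.

When the bins are intervals, the coefficients are constrained. A *cut* is a triple $(i,s,t)$ with $s,t\in[0,1]$. It determines the pair of vectors

$$(1,\dots,1,s,0,\dots,0),\qquad(1,\dots,1,t,0,\dots,0),$$

with $s$ and $t$ in position $i$. A term of (4.1) is an *interval term* if $(\alpha_e,\beta_e)$ is the difference, later minus earlier, of the pairs determined by two cuts at different sites. We shall take $(s,t)$ on the staircase

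$$\Gamma=([0,\tfrac12]\times\{0\})\cup(\{\tfrac12\}\times[0,1])\cup([\tfrac12,1]\times\{1\}).$$

**Proposition 4.1.** *Given $M$, $X$ and $\eta$, there is a system (4.1), made of interval terms with cuts on $\Gamma$, whose time-one map has an attracting manifold diffeomorphic to $M$. The induced diffeomorphism is within $\eta$ of $\Phi_X$ in $C^1$, and $z_0=(\frac23,\dots,\frac23)$ lies in the basin.*

*Proof.* We first obtain an additive system

$$\dot y_j=\sum_lF_{jl}(y_l) \tag{4.2}$$

with such a manifold, and with the origin in the basin.

Embed $M$ in a Euclidean space so that it contains the origin, and let $\pi$ be the nearest-point projection near $M$. For large $c$, the time-one map of the field $X(\pi x)-c(x-\pi x)$ has $M$ as an attracting manifold. Approximate this field in $C^1$ by a polynomial field. Every polynomial is a linear combination of powers of linear forms, so the approximation can be written as $\sum_lH_l(\xi_l\cdot x)$. It is the reduced field of

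$$\dot x=\sum_lH_l(w_l),\qquad\dot w_l=-\Lambda(w_l-\xi_l\cdot x).$$

For large $\Lambda$, this is the required system (4.2).

Next assign three sites to each variable $y_j$, and write $(a_j,b_j,c_j)=(z_{3j-2},z_{3j-1},z_{3j})$. Introduce two interval terms with $q_e=Q$, between the successive cuts

$$(3j-2,0,0),\qquad(3j-1,\tfrac12,\tfrac12),\qquad(3j,1,1).$$

Their denominators are $u_j=a_j+b_j/2$ and $u_j'=c_j+b_j/2$. Dropping $j$, and writing $P_a,P_b,P_c$ for the contributions of all other terms, we have

$$\begin{aligned}
\dot a/a&=Q(1/u-1)+P_a,\\
\dot b/b&=\tfrac12Q(1/u-1)+\tfrac12Q(1/u'-1)+P_b,\\
\dot c/c&=Q(1/u'-1)+P_c .
\end{aligned}$$

The part of order $Q$ vanishes on the manifold $\Sigma$ where all $u_j=u_j'=1$. Its linearization in $(u,u')$ is

$$-Q\begin{pmatrix}a+b/4&b/4\\ b/4&c+b/4\end{pmatrix},$$

which is negative definite. The variable $y=\log\{b^2/(ac)\}$ satisfies exactly

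$$\dot y=2P_b-P_a-P_c. \tag{4.3}$$

On $\Sigma$ we have $a=c=1-b/2$, so $a=a(y)$ is a diffeomorphism from $\mathbb R$ onto $(0,1)$. Thus the $y_j$ are coordinates on $\Sigma$, the reduced field is (4.3), and the origin corresponds to $z_0$.

Now consider a term of weight $q$ between the cuts $(3l-2,s,0)$ and $(3j-1,\frac12,t)$, where $0<s<\frac12$ and $t\in\{0,1\}$. The combination (4.3) vanishes on every triple on which $\beta_e$ is constant. So this term affects only $\dot y_j$. Whichever cut comes first, its contribution on $\Sigma$ is

$$\frac{q\,(2t-1)}{2(j-l)+1-s\,a(y_l)}. \tag{4.4}$$

Both signs are available, so we can produce any finite real linear combination of these functions.

The integer $2(j-l)+1$ is non-zero. Differentiating in $s$ at $s=0$ shows that the closed span of the functions (4.4) contains every power of $a(y_l)$. This span is therefore dense in $C^1$ on compact intervals. We choose these terms to approximate (4.2), apply Theorem 3.1, and finally take $Q$ large. □

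## 5. Intervals and rectangles

We begin on the line, with a single stationary bump.

**Lemma 5.1.** *Given $r$ and $\zeta>0$, there are $h>0$, $\theta\in(0,1)$, a smooth function $V\ge0$ of compact support, and a positive probability density $\varphi$ with exponential decay, such that the following hold with $W_0=\theta+V$:*

(i) *$K*(W_0\varphi)=\varphi$;*

(ii) *$r\int|V'|\le2\theta$;*

(iii) *each point of $\Gamma$ is within $\zeta$ of the curve $x\mapsto\big(\int_{-\infty}^x\varphi,\ \int_{-\infty}^x\varphi^2\big/\!\int\varphi^2\big)$;*

(iv) *on $C_b(\mathbb R)$, the powers of $L_0g=K*(W_0g)$ converge in operator norm to $g\mapsto\varphi\int\psi g$, where $\psi=W_0\varphi/\int W_0\varphi^2$.*

*Proof.* Let $b$ be a smooth even density of compact support. Let $s$ be the density proportional to $b(x)+\nu^{3/4}b(\nu x)$. As $\nu\to\infty$, we have $s\to b$ in $L^1$, while $s^2/\int s^2$ concentrates at zero. For large $\nu$, therefore, (iii) holds with $s$ in place of $\varphi$ and $\zeta/2$ in place of $\zeta$. Put

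$$\varphi=(1-\theta)\sum_{k\ge0}\theta^kK^{*(k+1)}*s,\qquad V=(1-\theta)s/\varphi .$$

Then (i) holds, and $e^{c|x|}\varphi(x)$ is bounded whenever $\theta e^{c^2h^2/2}<1$.

Take $h^2=2t(1-\theta)$ and let $\theta\to1$. The Fourier multiplier taking $s$ to $\varphi$ is bounded by one and tends to $(1+t\xi^2)^{-1}$. So $\varphi$ converges, in $L^1$ and in all Sobolev norms, to the convolution $s_t>0$ of $s$ with a Laplace density. Fix $t$ so small that $s_t$ is close to $s$ in $L^1\cap L^2$. For $\theta$ near one, (iii) follows. So does (ii), because $V/(1-\theta)\to s/s_t$ in $C^1$.

The operator $L_0$ is the sum of a compact operator and an operator of norm $\theta$. Its spectrum outside the disc of radius $\theta$ thus consists of isolated eigenvalues. By (i), $\int\psi L_0g=\int\psi g$. Since the kernel is positive, $\int\psi|L_0g|<\int\psi|g|$ whenever $g\ne0$ and $\int\psi g=0$. The spectral radius on this invariant subspace is therefore less than one, which proves (iv). □

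Fix a system from Proposition 4.1. By Theorem 3.1 and Lemma 5.1(iii), we may move its cuts onto the curve of $\varphi$. Let $n\to\infty$, and put

$$\varepsilon=1/n,\qquad\ell=n^{1/4},\qquad R=(r+1)\ell,\qquad D=n^2.$$

Note that $R/D=o(\varepsilon)$ and $\ell\varepsilon^{1/2}=o(1)$. We call a quantity *negligible* if it is $O(e^{-c\ell})$ for some $c>0$.

Let $\varphi_i$, $\psi_i$ and $V_i$ be the translates by $i\ell$, and put $W=\theta+\sum_{i=1}^rV_i$. Each cut at site $i$ corresponds to a point at a fixed displacement from $i\ell$. So each term of (4.1) corresponds to an interval $I_e$ with

$$\int_{I_e}\varphi_i\to\alpha_{ei},\qquad\int_{I_e}\varphi_i^2\Big/\int\varphi^2\to\beta_{ei}.$$

Let $\nu_-$ and $\nu_+$ have as densities the negative and positive parts of $W'$. Add to each an atom at zero of mass $\theta-\frac12\int|W'|$, which is non-negative by Lemma 5.1(ii). Both measures then have mass $\theta$, and

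$$W(x)=\nu_-(x,\infty)+\nu_+(-\infty,x),\qquad x\ne0. \tag{5.1}$$

With $c_0=2/(3\int\psi)$ and $\kappa=\int W_0\varphi^2/\int\varphi^2$, we take the following data:

(a) intervals $[-D,t]$ with weight $c_0(D+t)\nu_-(dt)$, and intervals $[t,D]$ with weight $c_0(D-t)\nu_+(dt)$;

(b) point observations with weight density $\omega=(1-\theta+\varepsilon Q)c_0$ on $R<|x|<D$, and $\omega=0$ elsewhere;

(c) the intervals $I_e$, with weights $\varepsilon\kappa q_e$.

The observations (b) sustain a long plateau. It holds the denominators in (a) almost constant, so that these intervals act as multiplication by $W$. On $C[-D,D]$, with the supremum norm,

$$Tg=K*\Big(w_gg+\omega+\varepsilon\kappa\sum_eq_e\frac{\mathbb I_{I_e}g}{\int_{I_e}g}\Big), \tag{5.2}$$

where

$$w_g(x)=\int_{t>x}\frac{c_0\,\nu_-(dt)}{\operatorname{mean}_{[-D,t]}g}+\int_{t<x}\frac{c_0\,\nu_+(dt)}{\operatorname{mean}_{[t,D]}g}.$$

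Let $Lg=K*(Wg)$ on the same space.

**Lemma 5.2.** *There is a projection $\Pi$ onto the span of the $\varphi_i$ which differs negligibly from $g\mapsto\sum\varphi_i\int\psi_ig$. The operators $L\Pi-\Pi$ and $\Pi L-\Pi$ are negligible. On $\ker\Pi$, the operator $L'=(I-\Pi)L$ satisfies $\|L'^k\|\le C\gamma^k$, with $C$ and $\gamma<1$ independent of large $n$.*

*Proof.* The matrix $(\int\psi_i\varphi_j)$ differs negligibly from the identity, and multiplying by its inverse gives $\Pi$. The second assertion follows from Lemma 5.1(i) and exponential decay.

By Lemma 5.1(iv), fix $k$ such that $L_0^k$ is within $1/4$ of its limit and $\theta^k<1/4$. Up to $o(\|g\|)$, the value $L^kg(x)$ depends only on $W$ and $g$ within distance $\ell/3$ of $x$. There $W$ agrees with the translate of $W_0$ to the nearest site. So

$$|L^kg(x)-\Pi g(x)|\le\{\tfrac14+o(1)\}\|g\|$$

if $x$ is at least $\ell/3$ from $\pm D$. Near $\pm D$ the same bound holds, because $W=\theta$ and $\Pi g$ is negligible there. Thus $\|L'^k\|\le1/2$ for large $n$. □

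Let $g_*$ solve $g_*=K*(\theta g_*+\omega)$ on $[-D,D]$. Its Neumann series shows that $0\le g_*\le c_0\{1+\varepsilon Q/(1-\theta)\}$. The series also shows that $g_*$ approaches the lower bound exponentially with distance from the support of $\omega$, and the upper bound exponentially with distance from the complement of that support.

In particular, $g_*$ is negligible on $[\ell/2,R-\ell/2]$, which contains the $I_e$ and the supports of the $V_i$. Hence $\Pi g_*$ and $Lg_*+K*\omega-g_*$ are negligible. The means of $g_*$ over the intervals (a) are $c_0+O(\varepsilon)$.

We use the coordinates

$$g=g_*+\sum_iz_i\varphi_i+v,\qquad\Pi v=0,$$

and write $(z',v')$ for those of $Tg$.

**Lemma 5.3.** *Let $g$ be complex-valued and bounded. Suppose that its means over the intervals (a), and its integrals over the $I_e$, are bounded away from zero, all bounds being independent of $n$. Then:*

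(i) *$w_{Tg}=(1-\varepsilon Q)W+o(\varepsilon)$;*

(ii) *if $w_g=W+O(\zeta)$ with $\zeta\ge\varepsilon$, then $z'=z+O(\zeta)$ and $v'=L'v+O(\zeta)$;*

(iii) *if $w_g=(1-\varepsilon Q)W+o(\varepsilon)$ and $v=O(\varepsilon^{1/2})$, then $z'=z+\varepsilon\{Y(z)+o(1)\}$.*

*Proof.* The function in parentheses in (5.2) is bounded, and each bin contributes exactly its weight to the integral of that function. Its integral over $[-D,0]$ is therefore

$$\theta c_0D+(1-\theta+\varepsilon Q)c_0D+O(R),$$

and the same holds over $[0,D]$. Convolution changes the integral of a bounded function over an interval by $O(1)$. So every mean of $Tg$ over an interval (a) equals $(1+\varepsilon Q)c_0+O(R/D)$. With (5.1), this gives (i).

Part (ii) follows from (5.2) and Lemma 5.2.

For (iii), the first two terms of (5.2) contribute $(1-\varepsilon Q)z_i+o(\varepsilon)$ to $z_i'$. Since $I_e$ has length $O(\ell)$, we have $\int_{I_e}g=\alpha_e\cdot z+o(1)$. Since $K*\psi=\varphi/\int W_0\varphi^2$, we also have

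$$\kappa\int\psi_i\,K*(\mathbb I_{I_e}g)=\beta_{ei}z_i+o(1).$$

Adding the contributions gives (4.1). □

*Proof of Theorem 1.3(i) and (ii).* Let $\Phi$ be the time-one map of $Y$. Choose a small complex neighbourhood $\Omega$ of its attracting manifold and of the orbit of $z_0$. Solutions starting in $\Omega$ then exist up to time 2, with the denominators in (4.1) bounded away from zero.

Start with $z\in\Omega$ and $\|v\|<\varepsilon^{1/2}$. Then $w_g=W+O(\varepsilon^{1/2})$. By Lemma 5.3(ii), the first step moves $z$ by $o(1)$ and leaves $v=O(\varepsilon^{1/2})$. At later steps, part (i) allows us to use part (iii), and part (ii) with $\zeta=\varepsilon$.

By induction and the discrete Gronwall inequality, for $k\le n+1$ the $z$-coordinate of $T^kg$ is within $o(1)$ of the solution of (4.1) at time $k\varepsilon$. Its $v$-coordinate is $O(\gamma^k\varepsilon^{1/2}+\varepsilon)$. These bounds maintain the hypotheses of Lemma 5.3. Thus $T^n$ and $T^{n+1}$ satisfy (3.1) with $\varrho_n=\varepsilon^{1/2}$, and Lemma 3.3 gives an attracting manifold on which $T$ imitates $X$.

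For the standard start we may take $g_0\equiv c_0$. Then $w_{g_0}=W$, $z=z_0+o(1)$ and $v=O(1)$. We claim that Lemma 5.3(ii) applies to the iterates $g_k$, with $\zeta=\varepsilon$, for $k\le k_1=\lceil\log^2n\rceil$. By induction, only the lower bounds on $\int_{I_e}g_k$ need checking. The operator $L$ is positive, its powers up to $k_1$ are bounded, and $c_0\ge c\sum\varphi_i$ for some fixed $c>0$. Hence

$$g_k\ge L^kc_0-O(k\varepsilon)\ge c\sum_i\varphi_i-O(k\varepsilon).$$

This suffices, since $\ell k_1\varepsilon\to0$. At step $k_1$ we have $z=z_0+o(1)$ and $v=O(\varepsilon)$, so the iterate lies in the basin.

Fix a large $n$. Lemma 3.4 replaces the data by finitely many intervals of positive length with rational weights. This proves (ii).

Let $T_1$ be the resulting operator on the line, and place its intervals $A_j$ on the horizontal axis of the plane. With $K$ still denoting the univariate kernel, the planar operator is the composition of

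$$g\mapsto g(\cdot,0)/K(0)\qquad\text{and}\qquad f\mapsto(T_1f)(x)K(y).$$

In the opposite order these maps give $T_1$, so Lemma 3.2 applies. Now replace $A_j$ by $A_j\times[(j-1)t,jt]$, with $t$ small. These rectangles have disjoint interiors. Cut the rest of a surrounding square into rectangles of very small rational weight. Lemma 3.4 and Theorem 3.1 give (i). □

## 6. Separation of fixed points

The bumps in Section 5 carry little of the total mass. We now use them to steer the mass of one heavy bin.

*Proof of Theorem 1.3(iii).* Let $\zeta>0$ be small, and take a field on the circle with two hyperbolic sinks. In Proposition 4.1, embed the circle with one sink at the origin and the other where $y_1$ is large and negative. The value of $z_2=2\{1-a(y_1)\}$ is then $2/3$ at the first sink, and as small as we please at the second.

In Section 5 we have $g(2\ell)=z_2\varphi(0)+o(1)$ on the invariant manifold. After a translation, we thus obtain an operator $T_1$ on the line, of total weight one, with linearly stable fixed points $f_1,f_2$ such that $f_2(0)<\zeta f_1(0)$.

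Take small closed balls $U_1,U_2$ about these points, in equivalent norms for which $T_1$ is a strict contraction. We may suppose that $g_2(0)\le\zeta g_1(0)$ for all $g_i\in U_i$.

Put copies of the data on the lines $y=-H$ and $y=B+H$ in the plane. Add the segment $J=\{0\}\times[0,B]$ with weight $1/\zeta$. Let $\mathcal U$ be the convex set of positive functions whose restrictions to the lower and upper lines, divided by $K(0)$, lie in $U_1$ and $U_2$ respectively. Fix $H$ so large that, for every $B$, the planar operator maps $\mathcal U$ into itself with a positive margin in both balls.

Approximate the segments by disjoint rectangles, and complete these to a partition of a square as before. For fixed $B$, all the approximating operators take values in one compact convex set of positive functions. By Lemma 3.4 and Schauder's theorem they have fixed points in $\mathcal U$, and these accumulate only at fixed points for the segments. It is therefore enough to locate the mass of the latter.

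Such a fixed point assigns to $J$, before smoothing, a density $\mu$ on $[0,B]$ of mass $1/\zeta$. For some constant $w>0$,

$$\mu=w\{K_J\mu+a_1k+a_2k(B-\cdot)\},\qquad k(y)=K(y+H),$$

where $K_J$ is convolution restricted to $[0,B]$. Here $a_2\le\zeta a_1$, and $a_1$ is bounded below independently of $B$. Iteration gives $\mu\ge a_1\mu_0$, where

$$\mu_0=\sum_{j\ge0}w^{j+1}K_J^jk .$$

For $w=1$ and $B=\infty$ this sum has infinite mass, because a symmetric random walk has infinite expected exit time from a half-line. By monotone convergence, there is thus $w_0<1$ such that $w\le w_0$ for all large $B$.

It follows that $\mu=a_1\mu_0+a_2\mu_0(B-\cdot)$, and that the proportion of $\mu_0$ beyond $B/3$ tends to zero as $B\to\infty$. The total weight is $2+1/\zeta$. For large $B$, the normalized fixed point therefore gives mass greater than $1-4\zeta$ to the half-plane $y<B/2$.

Interchanging $U_1$ and $U_2$ gives a second fixed point for the same data, with mass greater than $1-4\zeta$ in the opposite half-plane. The $L^1$ distance between the two exceeds $2-16\zeta$. □

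## 7. High dimensions

In this section $h=1$. Summing the Gaussian kernel over a suitable group of sign changes produces a kernel that varies on the scale $d^{-1/2}$. We first study its limiting form.

Let $\mathcal I$ be a finite set. For $s\in\mathbb R^{\mathcal I}$ and $S\subseteq\mathcal I$, write $s_S=\sum_{i\in S}s_i$. Put

$$\mathcal K(s,s')=\prod_{i\in\mathcal I}(1+e^{s_i+s_i'})=\sum_Se^{s_S}e^{s'_S}.$$

Given weights $p_e$ and Gaussian measures $\lambda_e=N(\mu_e,\sigma^2I)$, define

$$T_{\mathcal K}f(s)=\sum_e\frac{p_e}{\lambda_e(f)}\int\mathcal K(s,s')f(s')\,\lambda_e(ds').$$

This operator acts on the functions $f_x=\sum_Sx_Se^{\sigma^2|S|/2}e^{s_S}$. Set $t_{ei}=e^{\mu_{ei}+\sigma^2}$, $t_{eS}=\prod_{i\in S}t_{ei}$ and $\vartheta=e^{-\sigma^2}$. Gaussian integration gives $T_{\mathcal K}f_x=f_{x'}$, where

$$x_S'=\sum_ep_et_{eS}\,\frac{\sum_{S'}\vartheta^{|S\setminus S'|}\,t_{eS'}x_{S'}}{\sum_{S'}t_{eS'}x_{S'}}. \tag{7.1}$$

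**Lemma 7.1.** *Given $M$, $X$ and $\eta$, one can choose $\mathcal I$, $\sigma$, distinct $\mu_e$, weights $p_e$, and a group $G_0$ of permutations of $\mathcal I$ preserving these data, with the following property. On the $G_0$-invariant functions $f_x$, the operator $T_{\mathcal K}$ has an attracting manifold of positive functions on which (1.4) holds.*

*Proof.* Take the system of Proposition 4.1, and perturb it so that all $\alpha_{ei}$ and $\beta_{ei}$ are positive rationals. Choose a positive integer $J$ such that every $j_{ei}=J\alpha_{ei}^2/\beta_{ei}$ is an integer. Replace each site by $\nu\ge\max j_{ei}$ copies, and let $G_0$ permute the copies of each site.

For each $e$, and each choice of $j_{ei}$ copies of every site $i$, form a vector $c$ equal to $\alpha_{ei}/j_{ei}$ on the chosen copies and zero on the others. Share the weight $\nu Jq_e$ equally among these vectors, and consider the system

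$$\dot z_i=z_i\Big(-Q+\sum_c\frac{q_cc_i^2}{c\cdot z}\Big), \tag{7.2}$$

in which $i$ now runs over the copies. On $G_0$-invariant vectors this coincides with (4.1), since the denominators agree and

$$\nu Jq_e\,\frac{j_{ei}}{\nu}\Big(\frac{\alpha_{ei}}{j_{ei}}\Big)^2=q_e\beta_{ei}.$$

Let $\mathcal I$ consist of the copies and one further index $0$. For the moment allow $\vartheta=0$ and $t_{ei}=0$ in (7.1); the numerator then runs over $S'\supseteq S$. With $\varepsilon=1/n$, take the following terms, all unlisted $t_i$ being zero:

(a) for each $c$, the term with $t_i=c_i$ for $i\ne0$, and $p=\varepsilon q_c$;

(b) for each $i\ne0$, the term with $t_i=n^3$, $t_0=n^{-1}$ and $p=\varepsilon(1-\varepsilon Q)$;

(c) one term with $t_0=n^7$ and $p=\varepsilon$.

Put $z_i=x_{\{i\}}$ for $i\neq0$. Let $v$ consist of $x_\emptyset$, $x_{\{0\}}-n^6$ and the $x_S$ with $|S|\ge2$. Suppose that $v=O(\varepsilon^{1/2})$, and that $z$ is complex and bounded, with each $c\cdot z$ bounded away from zero. Then $x'_\emptyset=\sum p=O(\varepsilon)$, and the other coordinates are as follows.

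Term (c) contributes $n^6+O(\varepsilon)$ to $x'_{\{0\}}$. A term (b) has denominator $n^5\{1+O(n^{-2})\}$. It contributes $(1-\varepsilon Q)z_i+o(\varepsilon)$ to $z_i'$, and $O(n^{-2})$ to $x'_{\{0\}}$ and $x'_{\{0,i\}}$. A term (a) contributes $\varepsilon q_cc_i^2z_i/(c\cdot z)+o(\varepsilon)$ to $z_i'$, and $O(\varepsilon)$ to $v'$.

Thus $v'=O(\varepsilon)$, and $z\mapsto z'$ is an Euler step for (7.2) with error $o(\varepsilon)$. Lemma 3.3 applies on the $G_0$-invariant vectors, with $\varrho_n=\varepsilon^{1/2}$.

Fix a large $n$. Replace $\vartheta$ and all the vanishing $t_i$ by a small positive number, using Theorem 3.1, and merge any identical terms. The map (7.1) preserves non-negative vectors, so the manifold consists of positive functions. □

We fix these data, and turn to the group of sign changes. Let $0<\gamma<1/2$. For all large $\ell$, there is a subgroup $\mathcal C$ of $\{\pm1\}^\ell$, of order $2^{\lfloor\gamma^2\ell/2\rfloor}$, such that

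$$\Big|\sum_k\chi_k\Big|\le\gamma\ell,\qquad\chi\in\mathcal C\setminus\{\mathbf 1\}. \tag{7.3}$$

This is the usual random linear code argument for the bound of Varshamov (1957). A random homomorphism from $(\mathbb Z/2)^{\lfloor\gamma^2\ell/2\rfloor}$ sends each non-zero element to a uniform sign vector. That vector violates (7.3) with probability at most $2e^{-\gamma^2\ell/2}$, and a union bound applies.

Define $\rho>0$ by

$$\sum_{\chi\ne\mathbf 1}\exp\Big\{-\rho^2\Big(\ell-\sum_k\chi_k\Big)\Big\}=1. \tag{7.4}$$

For large $\ell$, (7.3) gives $\rho^2=\{1+O(\gamma)\}\rho_*^2$, where $\rho_*^2=\frac12\gamma^2\log2$.

Let $G$ be the group generated by $\mathcal C^{\mathcal I}$ and $G_0$, acting on $(\mathbb R^\ell)^{\mathcal I}$. We shall place probability measures $\lambda_e'$ in the positive orthant, permuted by $G_0$ in the same way as the $\lambda_e$. The weight $p_e$ is shared equally among the images of $\lambda'_e$ under $\mathcal C^{\mathcal I}$. On $G$-invariant functions, $T$ then acts as though it had only the bins $\lambda_e'$, with a kernel proportional to

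$$\prod_{i\in\mathcal I}k(y_i,y_i'),\qquad k(y,y')=\sum_{\chi\in\mathcal C}e^{-|y-\chi y'|^2/2}. \tag{7.5}$$

**Lemma 7.2.** *There is $\zeta>0$, independent of $\gamma$ and $\ell$, with the following property. Suppose that $y\mapsto s(y)\in\mathbb R^{\mathcal I}$ commutes with $G_0$, and that:*

(i) *the integrals of each $e^{s_S+s_{S'}}$ under $\lambda_e'$ and $\lambda_e$ differ by at most $\zeta$;*

(ii) *a constant multiple of the product in (7.5) is within $\zeta$ of $\mathcal K(s(y),s(y'))$ in every $L^2(\lambda_e'\otimes\lambda_{e'}')$.*

*Then $T$ imitates $X$ within $\eta$, on a manifold that is attracting among $G$-invariant functions.*

*Proof.* It suffices to consider a sequence of configurations with $\zeta\to0$. In the $G_0$-invariant part of $\bigoplus_eL^2(\lambda'_e)$, write $g=f_x(s)+v$, with $v$ orthogonal to all $f_x(s)$. By (i), the Gram matrix of the $e^{s_S}$ tends to a positive definite matrix, so these coordinates are uniformly bounded.

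Let $x$ lie in a small complex neighbourhood of the manifold of Lemma 7.1, and let $\|v\|<\zeta^{1/2}$. The denominators are $\lambda_e(f_x)+o(1)$. By (ii), after the constant rescaling, replacing the kernel by $\mathcal K$ changes $Tg$ by $O(\zeta)$. After that replacement the image has $v$-coordinate zero, and by (i) its $x$-coordinate is within $o(1)$ of (7.1). Apply Lemma 3.3 with $\varrho=\zeta^{1/2}$, and then Lemma 3.2. □

We can always raise the dimension. If every bin is multiplied by the same cube, and $g_0$ is a fixed point for that cube alone, then the new operator maps $f\otimes g_0$ to $Tf\otimes g_0$. Such a $g_0$ exists by Schauder's theorem. Hence (1.4) is preserved.

*Proof of Theorem 1.2(i).* By Theorem 1.3(i) and the preceding remark, any bounded range of $d\ge2$ is covered by increasing $C$. So let $d$ be large.

Replace $\lambda_e$ by the law of the vector $s_i=\mu_{ei}+\sum_{l=1}^b\xi_{il}$, where the $\xi_{il}$ are independent centred uniform variables of variance $\sigma^2/b$. Fix $b$ so large that Lemma 7.2(i) holds. Let $\lambda_e'$ be the image of this law under

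$$y_i=\Big(\rho-\frac{s_i}{\rho\ell}\Big)\mathbf 1 .$$

For $y=a\mathbf 1$ and $y'=a'\mathbf 1$ we have

$$\tfrac12|y-\chi y'|^2=\tfrac12\ell(a-a')^2+aa'\Big(\ell-\sum_k\chi_k\Big).$$

By (7.3) and (7.4), uniformly on the supports,

$$k(y_i,y_i')=1+e^{s_i+s_i'}+O(\gamma)+O(\gamma^{-2}\ell^{-1}).$$

Fix $\gamma$ small. Then Lemma 7.2 applies for all large $\ell$. The map from $s$ to $y$ multiplies distances by $1/(\rho\sqrt\ell)$, so the supports have diameter $O(\ell^{-1/2})$.

It remains to replace the measures by disjoint convex bins. Append one coordinate for each $\xi_{il}$ and one for each $e$, with $G_0$ permuting them and $\mathcal C^{\mathcal I}$ fixing them. Choose $\ell$ as large as the dimension $d$ permits, and pad with zero coordinates. Then $\ell$ is of order $d$.

Let $P_e$ be the image of the cube of values of $\xi$ under the injective affine map

$$\xi\mapsto(y,\ t\xi,\ t\mathbf u_e),$$

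where $\mathbf u_e$ is the basis vector indexed by $e$. These parallelepipeds and their images under $\mathcal C^{\mathcal I}$ are disjoint. As $t\to0$, the uniform distribution on $P_e$ tends to $\lambda_e'$. Fix $t$ small, and thicken each parallelepiped by adding a much smaller cube $[-t',t']^d$.

Finally, cut the rest of a large centred cube by the hyperplanes through all the facets, and by a fine symmetric grid. Give the resulting convex cells equal, very small weights, and make all weights rational. Each step can be made to respect $G$, so Lemma 3.4 and Theorem 3.1 apply on the invariant functions. All bins have diameter $O(d^{-1/2})$. □

*Proof of Theorem 1.2(ii).* Take the grid with cell centres in $\delta(\mathbb Z+\frac12)$ in each coordinate. It is invariant under $G$. Put $\ell=\lceil12\sigma^2/(\rho_*\delta)^2\rceil$, so that for small $\delta$

$$\rho^2\ell\delta^2/12=\sigma^2\{1+O(\gamma)\}. \tag{7.6}$$

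Below, $o(1)$ refers to $\delta\to0$ with $\gamma$ fixed, and the constants in $O(\gamma)$ do not depend on $\gamma$. We first work in a single block $\mathbb R^\ell$.

Put $Z(y)=\sum_{\chi\ne\mathbf 1}e^{-|y-\chi y|^2/2}$, so that $Z(\rho\mathbf 1)=1$. The function $Z$ decreases in each positive coordinate, and every $\chi\ne\mathbf 1$ has at least $\ell/4$ negative entries. Since $\delta\ell\to\infty$, we have $Z((\rho+\delta)\mathbf 1)\to0$ and $Z((\rho-\delta)\mathbf 1)\to\infty$. Changing one coordinate by $\delta$ changes $\log Z$ by $O(\delta)$. Moving one coordinate at a time, we therefore find a cell centre $y^0$ with entries $\rho+O(\delta)$ and

$$Z(y^0)=e^{-\sigma^2}+o(1).$$

Let $\mathbb E_\chi$ denote the average over $\mathcal C\setminus\{\mathbf 1\}$ with weights proportional to the terms of $Z(y^0)$. The largest weight is $o(1)$.

For each value $\mu$ occurring among the $\mu_{ei}$, choose a vector $a=a(\mu)$ with $\lfloor|\mu|/(\rho\delta)\rfloor$ entries equal to $-\delta\operatorname{sign}\mu$, and the others zero. Then $-\rho\sum a_k=\mu+o(1)$, and $|\rho\langle\chi,a\rangle|\le|\mu|$ for every $\chi$. If the positions are chosen at random, then for each $\chi\ne\mathbf 1$ the variable $\rho\langle\chi,a\rangle$ has mean $O(\gamma)$ and variance $o(1)$. So we can fix the positions with

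$$\mathbb E_\chi|\rho\langle\chi,a\rangle|=O(\gamma)+o(1). \tag{7.7}$$

Let $\lambda_e'$ be uniform on the cell whose centre in block $i$ is $y^0+a(\mu_{ei})$. For small $\delta$ these cells are distinct. In one block, a uniform point is $y=y^0+u$, where $u=a+\xi$ and $\xi$ is uniform on $[-\delta/2,\delta/2]^\ell$. Define $s=-\rho\sum u_k$. For vectors $w$ with bounded entries,

$$\mathbb E\,e^{\rho\langle w,\xi\rangle}=\exp\{\rho^2\delta^2|w|^2/24+o(1)\}. \tag{7.8}$$

With (7.6), this gives Lemma 7.2(i) with error $O(\gamma)+o(1)$. It also shows that each fixed moment of $e^{\pm\rho\langle\chi,u\rangle}$ has a bound independent of $\chi$ and $\gamma$, for small $\delta$.

Let $y'=y^0+u'$ be an independent uniform point of another such cell, or of the same one. Then

$$\tfrac12|y-\chi y'|^2=\tfrac12|y^0-\chi y^0|^2+\langle y^0-\chi y^0,u+u'\rangle+\tfrac12|u-\chi u'|^2 .$$

Replace $y^0$ by $\rho\mathbf 1$ in the middle term, and replace the last term by $\ell\delta^2/12$. Uniformly in $\chi$, the error is $O(\ell\delta^2)$, which is bounded for fixed $\gamma$. It has mean $o(1)$ and variance $O(\ell\delta^4)=o(1)$. Consequently, in $L^2$,

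$$e^{\ell\delta^2/12}k(y,y')=1+e^{-\sigma^2}e^{s+s'}\Theta+o(1),\qquad\Theta=\mathbb E_\chi e^{\rho\langle\chi,u+u'\rangle}. \tag{7.9}$$

We have $|\chi|^2=\ell$. For distinct $\chi,\chi'\in\mathcal C$, (7.3) applied to $\chi\chi'$ gives $|\chi+\chi'|^2=2\ell\{1+O(\gamma)\}$. The pairs with $\chi=\chi'$ have total weight $o(1)$. From (7.6)–(7.8) we obtain

$$\mathbb E\Theta=e^{\sigma^2}+O(\gamma)+o(1),\qquad\mathbb E\Theta^2=e^{2\sigma^2}+O(\gamma)+o(1).$$

Thus $\Theta-e^{\sigma^2}$ is small in $L^2$. It is bounded in $L^8$, and hence small in $L^4$. By Hölder's inequality, (7.9) is as close as we please to $1+e^{s+s'}$ in $L^2$, when first $\gamma$ and then $\delta$ are small. The blocks are independent, so their product satisfies Lemma 7.2(ii).

Fix such a $\gamma$. For all $\delta\le\delta_0$, we obtain an imitation of $X$ in dimension $|\mathcal I|\ell\le C/\delta^2$. By Lemma 3.4 we may give the remaining cells of a large centred cube equal, very small weights, and make all weights rational while respecting $G$. Multiplying by a single cube of side $\delta$ gives every higher dimension. □
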